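# Linear Bandits with One Unreliable Query per Round

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial linear bandits in which the learner may ask for the reward of one action before it plays. Bhaskara, Cutkosky, Kumar and Purohit (2023) introduced this model and obtained regret $O(d^{3/2}\log T)$ on the Euclidean unit ball. To tolerate wrong answers, they required extra feedback on the quality of the answers. We show that neither the ball nor the extra feedback is needed, and we determine the minimax rates.

Let $\mathcal E$ be the total squared error of the answers, which is unknown to the learner. On every compact action set we obtain regret $O(d^2\log T+d\sqrt{\mathcal E\log T})$, and both terms are necessary in the worst case up to logarithmic factors. On the unit ball with correct answers, the minimax regret is $\Theta(d^{3/2})$ for all $T\ge d^2$, with no dependence on the horizon. The algorithm that attains this rate also has the optimal regret $\widetilde O(d^{3/2}+\min\{d\sqrt{\mathcal E},\sqrt{dT}\})$ under arbitrary answers.

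## 1 Introduction

A decision maker can often examine one option before committing to a choice. A router can probe a path before sending traffic, and a recommender can run a costly simulator on one candidate. The result of such an examination may be noisy, stale or manipulated.

Bhaskara et al. (2023a) modelled this situation by adding a *query* to the adversarial linear bandit. In round $t$ the learner names an action $s_t$ and receives an answer $q_t$, which is supposed to equal $s_t^\top\theta_t$. It then plays an action $a_t$ and observes only the reward $a_t^\top\theta_t$. They showed that, on the Euclidean ball, correct answers reduce the regret from order $\sqrt T$ to $O(d^{3/2}\log T)$. They also gave a variant that tolerates wrong answers, provided that the learner receives additional feedback on their quality.

This leaves three questions. Can the learner be robust without that feedback? Does the improvement require a curved action set? What is the minimax regret, even on the ball?

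To see the difficulty, consider a learner that has settled near one action and queries a distant one. It can check the answer only by playing far from its current choice, which is costly. If it rarely checks, wrong answers can corrupt its estimates for a long time.

Our main algorithm avoids this difficulty by drawing the query from the same distribution as the action. It plays the queried action slightly more often when the answer is high. This earns a bonus proportional to the variance of the reward. The answer also serves as a baseline for the reward estimator, and then the same variance controls the cost of learning. The bonus grows linearly with the cumulative variance, whereas the cost grows like its square root.

### Our Contributions

Let $\mathcal E=\mathbb E\sum_t(q_t-s_t^\top\theta_t)^2$. If at most $B$ answers are wrong, then $\mathcal E\le4B$. Our algorithms do not know $\mathcal E$ and receive no feedback on quality. The adversary may decide to lie after seeing the query. The results are collected in Table 1.

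1. On every compact action set, Algorithm 1 has regret $O(d^2\log T+d\sqrt{\mathcal E\log T})$. For the $d$-armed bandit this improves to $O(d\log T+\sqrt{d\mathcal E\log T})$.
2. On the unit ball, Algorithm 2 has regret at most $32d^{3/2}$ when the answers are correct. It remains optimal up to logarithmic factors when they are not.
3. We prove matching lower bounds. In particular, placing the ball in a hyperplane away from the origin raises the regret with correct answers from $\Theta(d^{3/2})$ to $\widetilde\Theta(d^2)$.

**Table 1.** Regret up to universal constants. Section 4 gives the parameter ranges of the lower bounds.

| Action set | Answers | Upper bound | Lower bound |
|---|---|---|---|
| Any compact set | Arbitrary | $d^2\log T+d\sqrt{\mathcal E\log T}$ | $d^2+d\sqrt{\mathcal E}$ on a shifted ball |
| $d$ arms | Arbitrary | $d\log T+\sqrt{d\mathcal E\log T}$ | $d\log T+\sqrt{d\mathcal E}$ for robust algorithms |
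| Unit ball | Correct | $d^{3/2}$ | $d^{3/2}$ |
| Unit ball | Arbitrary | $d^{3/2}\log T+\sqrt{\min\{d^2\mathcal E,dT\}\log T}$ | $d^{3/2}+d\sqrt{\min\{\mathcal E,T/(d+\log T)\}}$ |

### 1.1 Previous Work

**Bandits with queries.** The closest work is Bhaskara et al. (2023a), described above. They also show that passive hints cannot beat $\sqrt T$ under bandit feedback. In a different model, Bhaskara et al. (2023b) let the learner find out which of several actions is best before playing. They obtain bounded regret with full information, and improved bounds for stochastic bandits. In two-point bandit optimization (Agarwal et al., 2010; Duchi et al., 2015), the extra evaluation helps only with estimation, and the regret on linear rewards remains of order $\sqrt T$.

**Hints with full information.** Dekel et al. (2017) obtain logarithmic regret on strongly convex sets from hints that correlate with the reward vector. Bhaskara et al. (2020) allow imperfect hints. We take from them the idea of learning how much to trust a hint with a one-dimensional online algorithm.

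**Bandits with predictions.** If an entire predicted reward vector is revealed, the regret can be made to scale with the prediction error (Rakhlin and Sridharan, 2013; Wei and Luo, 2018; Ito et al., 2020). Ito et al. obtain $\widetilde O(d)$ times the root of the cumulative squared error, using truncated continuous exponential weights. We use a similar truncation, but we see only one value of the predictor, which need not be linear. Bubeck et al. (2019) create a negative regret term by favouring the last arm played according to its observed loss. Our bonus is of a similar kind.

**Linear bandits without queries.** The worst-case regret is $\widetilde\Theta(d\sqrt T)$, and it is $\widetilde\Theta(\sqrt{dT})$ on the ball (Dani et al., 2007; Bubeck et al., 2012; Shamir, 2015). Algorithm 2 uses the ellipsoidal sampling of Abernethy et al. (2008) and the sampling scheme for the ball of Bubeck et al. (2012). Our lower bounds use Gaussian reward vectors and a noisy offset coordinate, as in Shamir (2015). We leave the variance of these vectors free, as in the parameter noise lower bound of Ezer et al. (2026, Theorem 4.1). Their mean has a Gaussian prior, as in Rusmevichientong and Tsitsiklis (2010).

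## 2 Preliminaries

**Learning model.** The learner knows a compact set $\mathcal A\subset\mathbb R^d$, where $d\ge2$, and a horizon $T\ge3$. Round $t$ has four steps.

- The adversary chooses $\theta_t$ with $|a^\top\theta_t|\le1$ for all $a\in\mathcal A$.
- The learner chooses a query $s_t\in\mathcal A$.
- The adversary sees $s_t$ and returns $q_t\in[-1,1]$.
- The learner plays $a_t\in\mathcal A$ and observes $X_t=a_t^\top\theta_t$.

Each choice of the adversary may depend on everything that precedes it, but not on the learner's future random draws. The regret and the total error are

$$
\mathcal R_T=\max_{a\in\mathcal A}\mathbb E\sum_{t=1}^T(a-a_t)^\top\theta_t,
\qquad
\mathcal E=\mathbb E\sum_{t=1}^T\delta_t^2,
\qquad\text{where }\delta_t=q_t-s_t^\top\theta_t .
$$

**Notations.** We write $K$ for the convex hull of $\mathcal A$, $|x|$ for the Euclidean norm, and $\mathcal B_d$ for the unit ball. The *shifted ball* is $\mathcal B_d^+=\{1\}\times\mathcal B_{d-1}$. The map $\operatorname{clip}$ projects onto $[-1,1]$, and $\operatorname{sign}(0)=1$. The expectation $\mathbb E_t$ conditions on all earlier rounds and on $\theta_t$. The letters $c,C$ denote positive universal constants.

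**Potentials.** We describe regularizers through their conjugates.

**Definition 2.1.** A *potential of range $D\ge1$* for $\mathcal A$ is a differentiable convex function $\Phi$, with $\Phi(0)=0$ and gradients in $K$, together with seminorms $\|\cdot\|_y$ that satisfy the following.

- **(P1)** For each $a\in\mathcal A$ there is $\tilde a\in(1-\frac1T)a+\frac1TK$ with $\Phi(y)\ge y^\top\tilde a-D$ for all $y$.
- **(P2)** If $\|v\|_y\le1$, then $\Phi(y+v)\le\Phi(y)+v^\top\nabla\Phi(y)+\|v\|_y^2$.

**The regularized leader.** The routine $\mathrm{Leader}(\Phi,M)$ is follow-the-regularized-leader with the usual adaptive step size. After inputs $v_1,\dots,v_{t-1}$ it computes

$$
S_{t-1}=\sum_{j<t}\|v_j\|_{y_j}^2,\qquad
\eta_t=\sqrt{\frac{D}{DM^2+S_{t-1}}},\qquad
y_t=\eta_t\sum_{j<t}v_j,
$$

and outputs $m_t=\nabla\Phi(y_t)$. The following standard bound is proved in Appendix A.

**Lemma 2.2.** If $\|v_t\|_{y_t}\le M$ for all $t$, then for every $N$ and $a\in\mathcal A$,

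$$
\sum_{t\le N}v_t^\top(\tilde a-m_t)\le3\sqrt{DS_N}+DM .
$$

**Trust.** The function $\Phi_{\rm tr}(y)=\log\frac{1+e^y}2$ is a potential of range $1$ for $\{0,1\}$, with $\tilde a=a$ and $\|v\|_y=|v|$. Let $\lambda_t\in[0,1]$ be the outputs of $\mathrm{Leader}(\Phi_{\rm tr},M)$ on random inputs $|g_t|\le M$. Applying Lemma 2.2 to both comparators, and then Jensen's inequality, gives

$$
\mathbb E\sum_t\lambda_tg_t\ge\Big(\mathbb E\sum_tg_t\Big)_+-3\Big(\mathbb E\sum_tg_t^2\Big)^{1/2}-M. \tag{1}
$$

**Designs.** A design specifies how to sample an action and how to turn its reward into a vector estimate.

**Definition 2.3.** A *design of radius $\rho\ge1$* for $\Phi$ assigns to each $y$ a law $\pi_y$ of a pair $(b,w)\in\mathcal A\times\mathbb R^d$. It must satisfy $\mathbb Eb=\nabla\Phi(y)$, $\|w\|_y\le\rho$ almost surely, and

$$
\mathbb E[w^\top z]=0,\qquad\mathbb E[b\,w^\top z]=z\qquad\text{for all }z\in K-K .
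$$

## 3 Algorithms and Proof Sketches

The first algorithm applies to every action set. The second uses the geometry of the ball to earn a larger bonus. Their full analyses are in Appendices A and B.

### 3.1 KOR

KOR draws an action and asks about it. It then either keeps that action or draws another one.

> **Algorithm 1: KOR (Keep Or Redraw)**
>
> **Input:** a potential $\Phi$ of range $D$ and a design $\pi$ of radius $\rho$.
>
> In each round $t$:
>
> 1. Obtain $y_t$ from $\mathrm{Leader}(\Phi,8\rho)$ and $\lambda_t$ from $\mathrm{Leader}(\Phi_{\rm tr},2)$.
> 2. Draw $s_t$ from the action marginal of $\pi_{y_t}$. Query it and receive $q_t$.
> 3. Set $p_t=\frac12+\frac14\lambda_tq_t$. Independently draw $(b_t,w_t)\sim\pi_{y_t}$ and $I_t\sim\mathrm{Bernoulli}(p_t)$.
> 4. Play $s_t$ if $I_t=1$, and play $b_t$ otherwise. Set $Z_t=X_t-q_t$.
> 5. Pass the following inputs to the first and second leader, respectively:
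>
> $$\hat\theta_t=\frac{1-I_t}{1-p_t}Z_tw_t,\qquad g_t=\frac{q_tZ_t}4\Big(\frac{I_t}{p_t}-\frac{1-I_t}{1-p_t}\Big).$$

**Theorem 3.1.** Against every adversary, Algorithm 1 satisfies

$$
\mathcal R_T\le C\big(\rho^2D+\rho\sqrt{D\mathcal E}\big).
$$

**Corollary 3.2.** For every compact $\mathcal A\subset\mathbb R^d$, a suitable potential and design give

$$
\mathcal R_T\le C\big(d^2\log T+d\sqrt{\mathcal E\log T}\big).
$$

For $\mathcal A=\{e_1,\dots,e_d\}$, they can be chosen to give $\mathcal R_T\le C(d\log T+\sqrt{d\mathcal E\log T})$.

**Remark 3.3.** With at most $B$ wrong answers, the first bound is $O(d^2\log T+d\sqrt{B\log T})$. The learner needs to know neither $B$ nor which answers were wrong.

#### 3.1.1 Analysis and proof sketch

Let $\sigma_t^2$ be the conditional variance of $s_t^\top\theta_t$. Because $w_t$ is drawn after the answer, $\hat\theta_t$ is unbiased whatever the answer is. Its size is at most $4\rho|Z_t|$, and $Z_t^2$ has mean $O(\sigma_t^2+\mathbb E_t\delta_t^2)$. With $U=\mathbb E\sum_tZ_t^2$, the outputs of the first leader therefore have regret about $\rho\sqrt{DU}$.

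Favouring high answers earns $\frac14\lambda_t$ times the covariance between $q_t$ and $s_t^\top\theta_t$. This covariance is at least $(\sigma_t^2-\mathbb E_t\delta_t^2)/2$. The second leader competes with both $\lambda=0$ and $\lambda=1$, so the total bonus is about $(U-6\mathcal E)_+$. Maximizing the cost minus the bonus over $U$ gives the theorem.

### 3.2 TAV

TAV works on $\mathcal B_d$ in three stages. The first lasts until an answer is caught being wrong. The second learns how much to trust the answers. The third ignores them, and it begins only if the estimates have become too noisy.

The second stage uses the conjugate $\Phi_{\rm ball}$ of $F(x)=-\log(1-|x|^2)$, with

$$
H_y=\nabla^2\Phi_{\rm ball}(y),\qquad\|v\|_y=2\sqrt{v^\top H_yv},\qquad D=\log T.
$$

Each random variable below is drawn when it is first needed. An estimate $\hat\theta$ or $g$ is zero unless it is specified.

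> **Algorithm 2: TAV (Trust And Verify)**
>
> **Stage 1.** Set $L=32d^{3/2}$ and $G=0$. In each round let
>
> $$\phi=\sqrt{|G|^2+L^2},\qquad m=G/\phi,\qquad\varepsilon=L/\phi,\qquad\nu=G/|G|,$$
>
> with $\nu=e_1$ if $G=0$. Let $u$ be a uniform unit vector orthogonal to $\nu$. Choose one of the following moves uniformly, and then add $\hat\theta$ to $G$.
>
> - *Radial.* Query $\nu$. Play $\pm\nu$ at random, with mean $m+\frac12\varepsilon^2\operatorname{sign}(q)\nu$. Set $\hat\theta=3(\nu^\top\theta)\nu$, which the reward reveals.
> - *Measure.* Query $m$ and toss a fair coin. On heads, play $m$. On tails, play $m+\varepsilon u$ and set $\hat\theta=6(d-1)\operatorname{clip}((X-q)/\varepsilon)\,u$.
> - *Bet.* Query $u$ and toss a fair coin. On heads, play $m+\varepsilon\operatorname{sign}(q)u$. On tails, play $\nu$ with probability $|m|$ and $u$ otherwise.
>
> End the stage once $a_t=\kappa s_t$ and $X_t\ne\kappa q_t$ for some sign $\kappa$.
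>
> **Stage 2.** Start $\mathrm{Leader}(\Phi_{\rm ball},8d)$ and $\mathrm{Leader}(\Phi_{\rm tr},1)$. In each round obtain $y,m,\lambda$ from them and set $\gamma=1-|m|$. Let $u$ be a uniform unit vector in $\mathbb R^d$.
>
> - With probability $1/2$, query $m$, play $m+H_y^{1/2}u$, and set $\hat\theta=2d(X-q)H_y^{-1/2}u$.
> - With probability $\gamma/2$, query $u$ and set $\psi=\operatorname{clip}(\sqrt d\,q)$. Play $\pm u$ at random, with mean $\lambda\psi u$. Set $g=\psi\,u^\top\theta$, which the reward reveals.
> - With probability $|m|/2$, query and play $m/|m|$.
>
> Pass $\hat\theta$ and $g$ to the two leaders. End the stage once the first leader has $S>dT$.
>
> **Stage 3.** Ignore the answers and run the algorithm of Bubeck et al. (2012) for the ball.

**Theorem 3.4.** On $\mathcal B_d$, Algorithm 2 has $\mathcal R_T\le32d^{3/2}$ if all answers are correct. Against every adversary it satisfies

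$$
\mathcal R_T\le C\Big(d^{3/2}\log T+\sqrt{\min\{d^2\mathcal E,\,dT\}\log T}\Big).
$$

#### 3.2.1 Analysis and proof sketch

In Stage 1 we have $|m|^2+\varepsilon^2=1$, so the learner can move a distance $\varepsilon$ in any direction orthogonal to $m$. Let $\theta_\perp$ be the component of $\theta$ orthogonal to $\nu$. Following the sign of the answer earns about $L|\theta_\perp|/(\phi\sqrt d)$. The estimation noise increases $\phi$ by about $d|\theta_\perp|^2/\phi$. For $L$ of order $d^{3/2}$, the gain covers this increase in every round. The regret is then at most the initial value $\phi=L$.

A wrong answer in a radial or measuring move is caught with constant probability. In a betting move it costs at most $\varepsilon|\delta_t|$ and is caught with probability at least $\varepsilon^2/4$. By Cauchy–Schwarz, the total damage before the first detection is $O(d+\sqrt{\mathcal E})$.

Stage 2 follows the analysis of KOR. The reward of a random unit vector has size about $1/\sqrt d$, so its answer can be amplified by $\sqrt d$ before the learner bets on it. This is what replaces $d^2$ by $d^{3/2}$.

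## 4 Lower Bounds

We give three lower bounds, which are proved in Appendix C. The first concerns correct answers.

**Theorem 4.1.** Let $d$ exceed a universal constant. For every algorithm there is an oblivious adversary that answers correctly and forces

- $\mathcal R_T\ge cd^{3/2}$, if $\mathcal A=\mathcal B_d$ and $T\ge d^2$;
- $\mathcal R_T\ge cd^2$, if $\mathcal A=\mathcal B_d^+$ and $T\ge d^3$.

The second shows that the dependence on the error is optimal, even for a learner that knows the error budget.

**Theorem 4.2.** Let $\mathcal A$ be $\mathcal B_d$ or $\mathcal B_d^+$. Suppose that $T\ge4d^2$ and $0<\mathcal E_0\le T/(200(d+\log T))$. For every algorithm there is an adversary with $\mathcal E\le\mathcal E_0$ and

$$
\mathcal R_T\ge(d-1)\sqrt{\mathcal E_0}/34 .
$$

The third shows that the term $d\log T$ in Corollary 3.2 is unavoidable for robust algorithms. In particular, bounded regret and robustness are compatible on the ball but not on every action set.

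**Theorem 4.3.** Let $\mathcal A=\{e_1,\dots,e_d\}$ and $A\ge1$. Suppose that an algorithm guarantees $\mathcal R_T\le A(1+\sqrt{\mathcal E})$ against every adversary. Then some instance with correct answers forces

$$
\mathcal R_T\ge\frac{d-1}4\Big(\log_4\frac T{200A^2}-2\Big).
$$

**Remark 4.4.** An adversary can run an ordinary bandit instance for $B$ rounds while answering zero, and then set all rewards to zero. This gives $\mathcal E\le B$. The classical lower bounds therefore yield $\Omega(\sqrt{dB})$ for $d$ arms when $B\ge d$ (Auer et al., 2002), and $\Omega(d\sqrt B)$ for the worst action set when $B\ge Cd^2$ (Dani et al., 2007).

For Theorems 4.1 and 4.2, we draw $N$ Gaussian reward vectors with variance $\sigma^2$ per coordinate and a small hidden mean. Learning the mean costs about $d\sigma\sqrt N$. The learner can offset this cost by reacting to the current answer.

On the ball, reacting earns $O(\sigma)$ per round. On the shifted ball, a noisy offset masks the answer and reduces the gain to $O(\sigma^2)$. Taking $\sigma^2$ of order $1/d$ and optimizing $N$ gives $d^{3/2}$ and $d^2$, respectively. If all answers are zero, reacting earns nothing and $\mathcal E=O(N\sigma^2)$.

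## 5 Discussion

One query per round gives logarithmic regret on every action set, and wrong answers can be handled using only the ordinary bandit reward. On the ball with correct answers, our bounds agree up to a constant factor. The other bounds agree up to logarithmic factors in the stated ranges.

Some questions remain. Our guarantees hold in expectation against a fixed comparator, and we do not give high-probability versions. For general sets, KOR assumes exact sampling from a log-concave law and exact moments of that law. Finally, on the ball our dependence on $\mathcal E$ is tight, but in terms of the number $B$ of wrong answers there is still a gap between $\sqrt{dB}$ and $d\sqrt B$.

## A Regret Bound Proof for KOR

### A.1 The general bound

**Proof of Lemma 2.2.** Let $G_t=\sum_{j\le t}v_j$. Since $\Phi$ is convex and $\Phi(0)=0$, the function $\eta\mapsto\Phi(\eta G)/\eta$ is nondecreasing on $(0,\infty)$. Also $\eta_{t+1}\le\eta_t\le1/M$. Hence (P2) gives

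$$
\frac{\Phi(\eta_{t+1}G_t)}{\eta_{t+1}}
\le\frac{\Phi(\eta_tG_t)}{\eta_t}
\le\frac{\Phi(\eta_tG_{t-1})}{\eta_t}+v_t^\top m_t+\eta_t\|v_t\|_{y_t}^2 .
$$

Summing over $t$ and applying (P1), we get

$$
\sum_{t\le N}v_t^\top(\tilde a-m_t)\le\frac D{\eta_{N+1}}+\sum_{t\le N}\eta_t(S_t-S_{t-1}).
$$

The first term is at most $DM+\sqrt{DS_N}$. Since $DM^2+S_{t-1}\ge S_t$, we have $\eta_t\le\sqrt{D/S_t}$. The second term is therefore at most $2\sqrt{DS_N}$. ∎

**Lemma A.1.** In every round of Algorithm 1:

1. $\|\hat\theta_t\|_{y_t}\le4\rho|Z_t|\le8\rho$ and $|g_t|\le|Z_t|\le2$.
2. $\mathbb E_t[\hat\theta_t^\top z]=\theta_t^\top z$ for all $z\in K-K$.
3. $\mathbb E_tX_t=m_t^\top\theta_t+\lambda_t\mathbb E_tg_t$.
4. $\mathbb E_tg_t\ge\frac1{32}\mathbb E_t[Z_t^2-6\delta_t^2]$.

**Proof.** We omit the round index from the variables. The first claim follows from $p\in[\frac14,\frac34]$ and $|X|,|q|\le1$.

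Condition also on $s$ and $q$. The pair $(b,w)$ still has law $\pi_y$ and is independent of $I$. The conditional mean of $\hat\theta^\top z$ is thus $\mathbb E[(b^\top\theta-q)w^\top z]$, which equals $\theta^\top z$ by Definition 2.3. This proves the second claim.

Under the same conditioning, $X$ has mean $m^\top\theta+p(s-m)^\top\theta$, and $g$ has mean

$$
\frac q4\big[(s^\top\theta-q)-(m^\top\theta-q)\big]=\frac q4(s-m)^\top\theta .
$$

The third claim follows because $p=\frac12+\frac14\lambda q$ and $\mathbb E_ts=m$.

For the last claim, let $\sigma^2=\mathbb E_t[((s-m)^\top\theta)^2]$. Substituting $q=s^\top\theta+\delta$ gives

$$
4\,\mathbb E_tg=\sigma^2+\mathbb E_t[\delta(s-m)^\top\theta]\ge\tfrac12\sigma^2-\tfrac12\mathbb E_t\delta^2 .
$$

Moreover, $|Z|\le|(b-s)^\top\theta|+|\delta|$, and $b$ and $s$ are independent with the same law. Hence $\mathbb E_tZ^2\le4\sigma^2+2\mathbb E_t\delta^2$. Eliminating $\sigma^2$ from the two inequalities proves the claim. ∎

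**Proof of Theorem 3.1.** Fix $a\in\mathcal A$. Set $U=\mathbb E\sum_tZ_t^2$ and $U'=(U-6\mathcal E)_+$. Replacing $a$ by $\tilde a$ changes its total reward by at most $2$. Parts 2 and 3 of Lemma A.1 then give

$$
\mathbb E\sum_t(a-a_t)^\top\theta_t
\le2+\mathbb E\sum_t\hat\theta_t^\top(\tilde a-m_t)-\mathbb E\sum_t\lambda_tg_t .
$$

By Lemma 2.2, part 1 and Jensen's inequality, the middle term is at most $12\rho\sqrt{DU}+8\rho D$. By (1) and parts 1 and 4,

$$
\mathbb E\sum_t\lambda_tg_t\ge U'/32-3\sqrt U-2 .
$$

Using $\rho,D\ge1$ and $U\le U'+6\mathcal E$, we conclude that

$$
\mathcal R_T\le12\rho D+15\rho\sqrt{6D\mathcal E}+\big(15\rho\sqrt{DU'}-U'/32\big).
$$

The expression in parentheses is at most $1800\rho^2D$. ∎

### A.2 Potentials and designs

Corollary 3.2 follows from Theorem 3.1 and the next two lemmas.

We use the moment form of Borell's lemma (see Brazitikos et al., 2014, Chapter 2). It states that there is a universal $c_0\ge1$ such that every centered real log-concave variable $\xi$ satisfies

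$$
(\mathbb E|\xi|^k)^{1/k}\le c_0k\,(\mathbb E\xi^2)^{1/2}\qquad\text{for all }k\ge2. \tag{2}
$$

Affine images of log-concave laws are log-concave, so (2) applies to their centered one-dimensional marginals.

**Lemma A.2.** Every compact $\mathcal A\subset\mathbb R^d$ has a potential of range $d\log T$ with a design of radius $C\sqrt d$.

**Proof.** Let $n\le d$ be the affine dimension of $K$. We may assume that $n\ge1$. Let $\mu_0$ be the uniform law on $K$, and define

$$
\Phi(y)=\log\int e^{y^\top x}\,d\mu_0(x),\qquad d\mu_y=e^{y^\top x-\Phi(y)}\,d\mu_0 .
$$

The law $\mu_y$ is log-concave and has mean $m=\nabla\Phi(y)$. Denote its covariance by $\Sigma_y$, and set $\|v\|_y=2ec_0\sqrt{v^\top\Sigma_yv}$.

*Property (P1).* The set $(1-\frac1T)a+\frac1TK$ is contained in $K$ and has $\mu_0$-measure $T^{-n}$. Let $\tilde a$ be its centroid. Restricting the integral to this set and applying Jensen's inequality gives $\Phi(y)\ge y^\top\tilde a-n\log T$.

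*Property (P2).* Let $r=\|v\|_y\le1$ and $\xi=v^\top(x-m)$, where $x\sim\mu_y$. By (2) and $k!\ge(k/e)^k$,

$$
\Phi(y+v)-\Phi(y)-v^\top m=\log\mathbb Ee^\xi\le\sum_{k\ge2}(r/2)^k\le r^2 .
$$

*The design.* For this paragraph, use coordinates on the affine hull of $K$ in which $m=0$ and $\Sigma_y=I_n$. Draw $x\sim\mu_y$ and set $p_0=\frac14(4c_0)^{-4}$. Choose $R$ with $\mathbb P(|x|>R)=p_0$. Markov's inequality gives $R^2\le n/p_0$. Define

$$
x'=\begin{cases}x&\text{if }|x|\le R,\\ \mathbb E\big[x\,\big|\,|x|>R\big]&\text{otherwise.}\end{cases}
$$

Then $x'\in K$ and $\mathbb Ex'=0$. By Cauchy–Schwarz, the conditional mean above has norm at most $p_0^{-1/2}$. Thus $|x'|^2\le n/p_0$ always. For a unit vector $v$, Cauchy–Schwarz and (2) give

$$
\mathbb E(v^\top x')^2\ge1-\mathbb E\big[(v^\top x)^2\mathbf 1\{|x|>R\}\big]\ge1-(4c_0)^2\sqrt{p_0}=\tfrac12 .
$$

Now return to the original coordinates. Let $V$ be the covariance of $x'$, and set $w=V^{-1}(x'-m)$, with the inverse taken on the span of $K-K$. We have shown that $V\succeq\Sigma_y/2$. Together with the bound on $x'$, this gives $w^\top\Sigma_yw\le4n/p_0$. Hence $\|w\|_y\le C\sqrt d$.

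Finally, use Carathéodory's theorem to draw $b\in\mathcal A$ with $\mathbb E[b\mid x']=x'$. Then $\mathbb Eb=m$ and $\mathbb Ew=0$. For $z\in K-K$ we have $\mathbb E[b\,w^\top z]=VV^{-1}z=z$. ∎

**Lemma A.3.** The set $\{e_1,\dots,e_d\}$ has a potential of range $d\log T$ with a design of radius $2$.

**Proof.** Define

$$
\Phi(y)=\max_{x\in K}\Big\{y^\top x+\sum_i\log(d\,x_i)\Big\}.
$$

Then $\Phi(0)=0$, and the maximizer is $m=\nabla\Phi(y)$. Set $\|v\|_y^2=4\sum_im_i^2v_i^2$. Property (P1) holds with $\tilde a=(1-\frac1T)a+\frac1{dT}\mathbf 1$.

By optimality of $m$, the quantity $y_i+1/m_i$ does not depend on $i$. Substitute $x_i=m_ir_i$ and then drop the simplex constraint. This gives

$$
\Phi(y+v)-\Phi(y)-v^\top m\le\sum_i\sup_{r_i>0}\big\{(m_iv_i-1)(r_i-1)+\log r_i\big\}.
$$

If $\|v\|_y\le1$, then $|m_iv_i|\le\frac12$. The $i$-th supremum is then $-m_iv_i-\log(1-m_iv_i)\le m_i^2v_i^2$, which proves (P2).

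For the design, take $(b,w)=(e_i,e_i/m_i)$ with probability $m_i$. Then $\mathbb Eb=m$ and $\|w\|_y=2$. Every $z\in K-K$ satisfies $\mathbb E[w^\top z]=\sum_iz_i=0$ and $\mathbb E[b\,w^\top z]=z$. ∎

## B Regret Bound Proof for TAV

Fix a comparator $a\in\mathcal B_d$. The regret of a stage is the expected sum of $(a-a_t)^\top\theta_t$ over its rounds. The stage to which a round belongs is determined before that round, so conditional bounds can be summed within each stage.

We use the following moments of a uniform unit vector $u\in\mathbb R^k$. The last one follows from the first two by Hölder's inequality.

$$
\mathbb E(u^\top v)^2=\frac{|v|^2}k,\qquad
\mathbb E(u^\top v)^4\le\frac{3|v|^4}{k^2},\qquad
\mathbb E|u^\top v|\ge\frac{|v|}{\sqrt{3k}}. \tag{3}
$$

**Lemma B.1.** The regret of Stage 1 is at most $L$ if all answers are correct. In general it is at most $L+24d+2\sqrt{\mathcal E}$.

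**Proof.** All moves are feasible, because $|m|^2+\varepsilon^2=1$ and $|m|+\varepsilon^2/2\le1$. Define

$$
f(G)=\sqrt{|G|^2+L^2},\qquad\Psi(G)=f(G)-a^\top G .
$$

The function $\Psi$ is nonnegative and $2$-Lipschitz, and $\Psi(0)=L$. For a round of Stage 1, let

$$
\Delta_t=\Psi(G+\hat\theta)-\Psi(G)+(a-a_t)^\top\theta .
$$

By telescoping, the regret of the stage is at most $L+\mathbb E\sum_t\Delta_t$.

*Correct answers.* Write $\theta=z\nu+\theta_\perp$, with $\theta_\perp$ orthogonal to $\nu$. The clipping is inactive, so $\mathbb E_t\hat\theta=z\nu+\theta_\perp=\theta$. Averaging the rewards of the three moves gives

$$
\mathbb E_tX=m^\top\theta+\frac{\varepsilon^2|z|}6+\frac\varepsilon6\,\mathbb E_t|u^\top\theta| .
$$

By (3) with $k=d-1$, and since $\varepsilon=32d^{3/2}/\phi$,

$$
\mathbb E_tX\ge m^\top\theta+\frac{\varepsilon^2|z|}6+\frac{3d|\theta_\perp|}\phi . \tag{4}
$$

We next bound the remainder $f(G+\hat\theta)-f(G)-m^\top\hat\theta$.

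In a radial move, $G$ travels a distance $3|z|\le3$ along the line spanned by $\nu$. On this segment, the second derivative of $f$ is $L^2/f^3\le L^2/(\phi-3)^3\le2\varepsilon^2/\phi$, because $\phi\ge90$. The remainder is thus at most $9\varepsilon^2z^2/\phi$.

In a measuring move, $\hat\theta$ is orthogonal to $G$. The remainder is then $\sqrt{\phi^2+|\hat\theta|^2}-\phi\le|\hat\theta|^2/(2\phi)$.

The radial update has probability $1/3$, and a measuring move with tails has probability $1/6$. By (3),

$$
\mathbb E_tf(G+\hat\theta)-f(G)\le m^\top\theta+\frac{3\varepsilon^2z^2}\phi+\frac{3(d-1)|\theta_\perp|^2}\phi . \tag{5}
$$

Since $|z|,|\theta_\perp|\le1$ and $\phi\ge90$, the right side of (5) is at most the right side of (4). Together with $\mathbb E_t\hat\theta=\theta$, this gives $\mathbb E_t\Delta_t\le0$ and proves the first assertion.

*Arbitrary answers.* Condition further on the move, the query and the answer. Let $h_t$ be the conditional probability that this round ends the stage. Suppose that the answer is wrong. We compare the conditional mean of $\Delta_t$ with the value it would have under the correct answer.

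- In a radial move, $\hat\theta$ is unchanged and the mean reward changes by at most $1$. Here $h_t=1$.
- In a measuring move, the action is unchanged. On tails, $\hat\theta$ changes by at most $12d$, so the mean of $\Delta_t$ changes by at most $12d$. Here $h_t\ge1/2$.
- In a betting move, $\hat\theta=0$. If the signs of $q$ and $u^\top\theta$ differ, then $|u^\top\theta|\le|\delta_t|$. The mean reward therefore changes by at most $\varepsilon|\delta_t|$. Here $h_t\ge(1-|m|)/2\ge\varepsilon^2/4$.

In each case the change is at most $24dh_t+2\sqrt{h_t}\,|\delta_t|$. The move and the query are drawn before the answer, so averaging over them gives

$$
\mathbb E_t\Delta_t\le\mathbb E_t\big[24dh_t+2\sqrt{h_t}\,|\delta_t|\big].
$$

The stage ends at most once, so $\mathbb E\sum_th_t\le1$. Cauchy–Schwarz now yields $\mathbb E\sum_t\Delta_t\le24d+2\sqrt{\mathcal E}$. ∎

For Stage 2 we use standard facts about self-concordance (Nesterov and Nemirovskii, 1994). The function $F(x)=-\log(1-|x|^2)$ is a self-concordant barrier for $\mathcal B_d$, and its conjugate is self-concordant. With $m=\nabla\Phi_{\rm ball}(y)$, we have $H_y=\nabla^2F(m)^{-1}$ and $m+H_y^{1/2}\mathcal B_d\subseteq\mathcal B_d$. Moreover, whenever $r=\sqrt{v^\top H_yv}<1$,

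$$
\Phi_{\rm ball}(y+v)\le\Phi_{\rm ball}(y)+v^\top m-r-\log(1-r).
$$

This implies (P2). Property (P1) holds with $\tilde a=(1-\frac1T)a$, because $F(\tilde a)\le\log T$. Finally, $\nabla^2F(m)\succeq2I/(1-|m|^2)$ implies $H_y\preceq\gamma I$.

For Stage 3 we use the theorem of Bubeck et al. (2012) for the ball. Over any given number of rounds up to $T$, their algorithm has expected regret at most $C\sqrt{dT\log T}$ against each fixed comparator.

**Lemma B.2.** The combined regret of Stages 2 and 3 is at most

$$
C\Big(d^{3/2}\log T+\sqrt{\min\{d^2\mathcal E,dT\}\log T}\Big).
$$

**Proof.** All sums below range over the rounds of Stage 2. Let $D=\log T$ and define

$$
W=\mathbb E\sum_t\gamma_t|\theta_t|^2,\qquad
W'=(W-32d\mathcal E)_+,\qquad
\bar S=\mathbb E\sum_t\|\hat\theta_t\|_{y_t}^2 .
$$

*Estimation.* In the first move of Stage 2, we have $X-q=\theta^\top H_y^{1/2}u-\delta$, and $u$ is independent of $\delta$. It follows that $\mathbb E_t\hat\theta=\theta$. In this move, $\|\hat\theta\|_y=4d|X-q|\le8d$. The mean of $(X-q)^2$ over $u$ is at most $\gamma|\theta|^2/d+\delta^2$. Since the move has probability $1/2$,

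$$
\bar S\le8dW+16d^2\mathcal E\le8dW'+272d^2\mathcal E . \tag{6}
$$

The stopping rule also gives

$$
\bar S\le dT+64d^2 . \tag{7}
$$

*The bonus.* Averaging over the three moves gives $\mathbb E_tX=m^\top\theta+\lambda\mathbb E_tg$. In the second move, put $x=\sqrt d\,u^\top\theta$. The map $\operatorname{clip}$ is $1$-Lipschitz, and $x\operatorname{clip}(x)\ge x^2-x^4/4$ for all real $x$. Therefore

$$
\sqrt d\,g=x\operatorname{clip}(x+\sqrt d\,\delta)
\ge x^2-\frac{x^4}4-\sqrt d\,|x\delta|
\ge\frac78x^2-\frac{x^4}4-2d\delta^2 .
$$

By (3), $x^2$ has mean $|\theta|^2$ and $x^4$ has mean at most $3|\theta|^2$. This move has probability $\gamma/2$, so

$$
\mathbb E\sum_tg_t\ge\frac{W-32d\mathcal E}{16\sqrt d},\qquad\mathbb E\sum_tg_t^2\le W .
$$

Replacing $a$ by $\tilde a$ costs at most $1$. Lemma 2.2 and (1) then bound the regret of Stage 2 by

$$
2+8dD+3\sqrt{D\bar S}+3\sqrt W-\frac{W'}{16\sqrt d}.
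$$

*The last stage.* By Markov's inequality, Stage 3 is reached with probability at most $\min\{1,\bar S/(dT)\}\le\sqrt{\bar S/(dT)}$. Its regret is thus at most $C\sqrt{D\bar S}$. The two stages together have regret at most

$$
C\big(dD+\sqrt{D\bar S}+\sqrt W\big)-\frac{W'}{16\sqrt d}. \tag{8}
$$

Using (6) and $W\le W'+32d\mathcal E$, we can bound (8) by

$$
C\big(dD+d\sqrt{D\mathcal E}+\sqrt{dDW'}\big)-\frac{W'}{16\sqrt d}.
$$

The maximum of this expression over $W'\ge0$ is $O(d^{3/2}D+d\sqrt{D\mathcal E})$. Alternatively, (7) and $W\le T$ show that (8) is $O(dD+\sqrt{dTD})$. The smaller of the two bounds gives the lemma. ∎

**Proof of Theorem 3.4.** With correct answers, Stage 1 never ends, and Lemma B.1 gives $\mathcal R_T\le32d^{3/2}$. In general, add the bounds of Lemmas B.1 and B.2. The term $2\sqrt{\mathcal E}$ is absorbed because $\mathcal E\le4T$. ∎

## C Lower Bounds

### C.1 The construction

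Let $n=d$ for the ball and $n=d-1$ for the shifted ball. For an action $a$, write $\bar a\in\mathcal B_n$ for its last $n$ coordinates. Choose an integer $N$ and a number $\sigma>0$ such that

$$
n\le N\le T,\qquad\sigma^2\le\frac1{400(n+\log N)}. \tag{9}
$$

Set $\tau^2=n\sigma^2/(32N)$, so that $\tau\le\sigma$. Draw $\mu\sim\mathcal N(0,\tau^2I_n)$. Given $\mu$, draw $z_1,\dots,z_N$ independently from $\mathcal N(\mu,\sigma^2I_n)$.

The reward of action $a$ in round $t\le N$ is $\zeta_t+\bar a^\top z_t$. After round $N$, all rewards and answers are zero. We consider three cases, each with a number $\Gamma$ that will bound the gain from one answer.

| Case | Action set | Offset $\zeta_t$ | Answers | $\Gamma$ |
|---|---|---|---|---|
| (a) | $\mathcal B_d$ | $0$ | Correct | $\sqrt2\sigma$ |
| (b) | $\mathcal B_d^+$ | Independent, uniform on $[-\frac12,\frac12]$ | Correct | $4\sigma^2$ |
| (c) | Either | $0$ | Always $0$ | $0$ |

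In case (c) we also require $N\ge4n^2$.

We first analyze this unbounded game, extending the algorithm arbitrarily to observations outside $[-1,1]$. We then truncate it. Let $a^\star$ be the action with $\bar a^\star=\mu/|\mu|$.

**Lemma C.1.** In the unbounded game, the expected regret against $a^\star$ is at least $n\sigma\sqrt N/12-N\Gamma$.

**Proof.** By conditioning on the learner's randomness, we may assume that it is deterministic. Let $\mathcal H_t$ be generated by $\zeta_j$, $\bar s_j^\top z_j$ and $\bar a_j^\top z_j$ for $j\le t$. This includes everything the learner has seen.

*The posterior.* By Gram–Schmidt, each round reveals at most two measurements of $z_j$ along orthonormal directions. The second direction may depend on the first measurement. However, the noise orthogonal to the first direction is independent of that measurement. Each measurement therefore has fresh $\mathcal N(0,\sigma^2)$ noise.

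It follows that, given $\mathcal H_t$, the vector $\mu$ is Gaussian with covariance

$$
\Lambda_t=\Big(\tau^{-2}I+\sigma^{-2}\sum_{j\le t}P_j\Big)^{-1},
$$

where each $P_j$ is an orthogonal projection of rank at most two. Let $\hat\mu_t$ be its conditional mean. Since $(I+M)^{-1}\succeq I-M$ for $M\succeq0$,

$$
\mathbb E|\hat\mu_t|^2=n\tau^2-\mathbb E\operatorname{tr}\Lambda_t\le\frac{2N\tau^4}{\sigma^2}=\frac{n\tau^2}{16}. \tag{10}
$$

*The gain from one answer.* Condition on $\mathcal H_{t-1}$. The query $s=\bar s_t$ is then fixed, and $z_t\sim\mathcal N(\hat\mu_{t-1},\Sigma)$ with $\Sigma\preceq2\sigma^2I$. Define

$$
\chi=s^\top(z_t-\hat\mu_{t-1}),\qquad v=\frac{\Sigma s}{s^\top\Sigma s},
$$

with $v=0$ if $s=0$. The action is a function of $(\chi,\zeta_t)$, and $\mathbb E[z_t\mid\chi,\zeta_t]=\hat\mu_{t-1}+v\chi$. Hence

$$
\mathbb E[\bar a_t^\top z_t]\le|\hat\mu_{t-1}|+\mathbb E[\chi\,v^\top\bar a_t].
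$$

We claim that the last term is at most $\Gamma$.

- In case (a), it is at most $|v|\sqrt{\mathbb E\chi^2}\le\|\Sigma\|_{\rm op}^{1/2}\le\sqrt2\sigma$.
- In case (b), the action depends only on $\chi+\zeta_t$. Shifting the law of $\zeta_t$ by $x$ changes it by at most $|x|$ in total variation. Thus $\alpha(x)=\mathbb E[\bar a_t\mid\chi=x]$ satisfies $|\alpha(x)-\alpha(0)|\le2|x|$. Since $\mathbb E\chi=0$, the term is at most $2|v|\,\mathbb E\chi^2=2|\Sigma s|\le4\sigma^2$.
- In case (c), the action does not depend on $\chi$, so the term is zero.

*The regret.* The offset cancels in the regret. We have

$$
\mathbb E[(\bar a^\star)^\top z_t]=\mathbb E|\mu|\ge\mathbb E\|\mu\|_1/\sqrt n\ge\tfrac34\tau\sqrt n .
$$

By (10) and the claim, $\mathbb E[\bar a_t^\top z_t]\le\frac14\tau\sqrt n+\Gamma$. Summing the difference over $N$ rounds gives $n\sigma\sqrt N/(2\sqrt{32})-N\Gamma$, which proves the lemma. ∎

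**Lemma C.2.** In each case there is an oblivious adversary with rewards in $[-1,1]$ for which

$$
\mathcal R_T\ge n\sigma\sqrt N/24-N\Gamma .
$$

It answers correctly in cases (a) and (b). In case (c) it has $\mathcal E\le2N\sigma^2$.

**Proof.** Replace $z_t$ by zero whenever $|z_t|>1/2$. In case (c), also replace every $z_t$ by zero if $|\mu|>\sigma$. All rewards now lie in $[-1,1]$. In cases (a) and (b), answer correctly for the modified rewards.

Let $\mathcal F$ be the event that some replacement occurs. We use the Chernoff bound $\mathbb P(\chi_n^2>x)\le2^{n/2}e^{-x/4}$ for a chi-squared variable with $n$ degrees of freedom. Marginally, each $z_t$ is a centered Gaussian with variance at most $2\sigma^2$ per coordinate. By (9),

$$
\mathbb P\Big(\max_t|z_t|>\tfrac12\Big)\le N2^{n/2}e^{-1/(32\sigma^2)}\le\frac{e^{-12}}N .
$$

In case (c), the condition $N\ge4n^2$ gives

$$
\mathbb P(|\mu|>\sigma)\le2^{n/2}e^{-8N/n}\le e^{-15\sqrt N}\le\frac{10^{-6}}N .
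$$

Thus $\mathbb P(\mathcal F)\le10^{-5}/N$ in every case.

Run the unbounded and modified games with the same randomness. They coincide outside $\mathcal F$. In each game, the regret against $a^\star$ has absolute value at most $2\sum_t|z_t|$. By Cauchy–Schwarz, the two expected regrets differ by at most

$$
4N\sqrt{2n\sigma^2\,\mathbb P(\mathcal F)}\le n\sigma\sqrt N/24 .
$$

Lemma C.1 now gives the claimed bound on average over $\mu$. It therefore holds for some fixed $\mu$, for which $a^\star$ is a fixed comparator.

It remains to bound the error in case (c). If $|\mu|>\sigma$, the error is zero. Otherwise, the query $s_t$ is independent of $z_t$, so $\mathbb E\delta_t^2\le\mathbb E(\bar s_t^\top z_t)^2\le|\mu|^2+\sigma^2\le2\sigma^2$ for each $t\le N$. ∎

### C.2 Proofs of the theorems

**Proof of Theorem 4.1.** Assume that $n\ge10^4$ and set $\sigma=1/(40\sqrt n)$. Both choices of $N$ below satisfy $n\le N\le\min\{T,n^3\}$, so (9) holds.

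On the ball, use case (a) with $N=\lfloor n^2/10^4\rfloor$. Then $n/150\le\sqrt N\le n/100$, and Lemma C.2 gives

$$
\mathcal R_T\ge\sigma\sqrt N\Big(\frac n{24}-\sqrt{2N}\Big)\ge\frac1{40\sqrt n}\cdot\frac n{150}\cdot\frac n{40}.
$$

On the shifted ball, use case (b) with $N=\lfloor n^3/25\rfloor$. Then $x=\sigma\sqrt N$ lies in $[n/300,n/200]$, and

$$
\mathcal R_T\ge x\Big(\frac n{24}-4x\Big)\ge\frac n{300}\cdot\frac n{50}.\qquad∎
$$

**Proof of Theorem 4.2.** Use case (c) with $N=T$ and $\sigma^2=\mathcal E_0/(2T)$. The assumptions imply (9) and $N\ge4n^2$. Lemma C.2 gives $\mathcal E\le\mathcal E_0$ and

$$
\mathcal R_T\ge\frac{n\sqrt{\mathcal E_0}}{24\sqrt2}\ge\frac{(d-1)\sqrt{\mathcal E_0}}{34}.\qquad∎
$$

**Proof of Theorem 4.3.** In the base instance, $\theta_t=e_1/2$ in every round and the answers are correct. Fix an arm $i\ne1$ and a power $N$ of $4$ with $200A^2<N\le T/4$. Let $p$ be the probability, in the base instance, that the algorithm plays arm $i$ during the window $(N,4N]$. We claim that $p>1/2$.

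Consider a second instance that agrees with the base instance up to round $N$. During the window it has $\theta_t=e_1/2+e_i$, but it answers as in the base instance. After the window, all rewards and answers are zero. Its error satisfies $\mathcal E\le3N$.

Through round $4N$, the two instances produce the same observations until arm $i$ is played in the window. That event therefore has probability $p$ in both.

In the second instance, arm $i$ earns $3N$. The learner earns at most $2N$ if it never plays $i$ in the window, and at most $7N/2$ in any case. If $p\le1/2$, its regret is at least

$$
(1-p)N-\frac{pN}2\ge\frac N4>A\big(1+\sqrt{3N}\big),
$$

where the last step uses $N>200A^2$. This contradicts the assumed guarantee and proves the claim.

In the base instance, each play of an arm $i\ne1$ costs $1/2$. The windows are disjoint, so each pair of an arm and a window contributes at least $1/4$ to the regret. There are $d-1$ such arms and at least $\log_4(T/(200A^2))-2$ windows. ∎
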